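# Resonance and capacity: exact convergence conditions for a parallel Halpern algorithm with demi-contractive operators and steps up to the critical size

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Eslamian's parallel algorithm for demi-contractive operators $T_i$, with $I-T_i$ demiclosed at zero, and $\kappa_i$-inverse strongly monotone operators $F_i$ on a Hilbert space. We assume that some common fixed point of the $T_i$ is a common zero of the $F_i$. The step sizes may approach or equal the critical values $2\kappa_i$, while the usual uniform bounds on the averaging weights and relaxation parameters are kept. For every prescribed nonincreasing margin from the critical values, we determine exactly which anchor weights give strong convergence for all such data. Besides Halpern's conditions and a nonresonance condition, a capacity condition is required. This last condition is not needed in finite dimension, but if it fails, convergence fails in $\ell^2$ for an example with a continuous quasi-nonexpansive operator.

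## 1. Introduction

Let $\mathcal H$ be a real Hilbert space, $C\subset\mathcal H$ a nonempty closed convex set and $F:\mathcal H\to\mathcal H$ a monotone operator. We write $VI(F,C)$ for the set of points $z\in C$ such that
$$\langle Fz,x-z\rangle\ge0\qquad\forall x\in C.$$
The hybrid steepest-descent method of Yamada [24] treats the case where $C$ is the fixed point set of a nonexpansive operator $T$ and $F$ is Lipschitz and strongly monotone. For inverse strongly monotone $F$, Tian and Jiang [20] obtained weak convergence to a point of $\mathrm{Fix}(T)\cap F^{-1}(0)$. Common solutions of several variational inequalities were studied by Censor, Gibali, Reich and Sabach [6].

Eslamian [10] combined these problems. His hypotheses are the following.

**(D)** For $i=1,\dots,m$, the operator $F_i:\mathcal H\to\mathcal H$ is $\kappa_i$-inverse strongly monotone, $T_i:\mathcal H\to\mathcal H$ is $\lambda_i$-demi-contractive, and $I-T_i$ is demiclosed at $0$. The set $\mathcal F=\bigcap_i(\mathrm{Fix}(T_i)\cap F_i^{-1}(0))$ is nonempty, and $x_0,\nu\in\mathcal H$.

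Clearly $\mathcal F\subset\bigcap_iVI(F_i,\mathrm{Fix}(T_i))$. With normalized steps and weights, his algorithm reads
$$\begin{cases}T_i^n=\alpha_n^{(i)}I+(1-\alpha_n^{(i)})T_i,\\ y_n=\sum_{i=1}^m\omega_n^{(i)}\big(I-2\kappa_i\xi_n^{(i)}F_i\big)T_i^nx_n,\\ x_{n+1}=\gamma_n\nu+(1-\gamma_n)y_n.\end{cases}\tag{1}$$

**Theorem 1.1** ([10, Theorem 3.1]). *Assume (D). Let $\sum_i\omega_n^{(i)}=1$ and, for some $\theta>0$, let $\omega_n^{(i)}\ge\theta$, $\lambda_i+\theta\le\alpha_n^{(i)}\le1-\theta$ and $\theta\le\xi_n^{(i)}\le1-\theta$. If $\gamma_n\in[0,1)$, $\gamma_n\to0$ and $\sum\gamma_n=\infty$, then $x_n\to P_{\mathcal F}\nu$.*

The lower bound on $\alpha_n^{(i)}$ is discussed in Remark 3.5.

The bound $\xi_n^{(i)}\le1-\theta$ makes the maps $x_n\mapsto y_n$ uniformly strongly quasi-nonexpansive. A property of this kind also underlies the theorems of Chidume and Chidume [7], Suzuki [18], Maingé [16], and Aoyama, Kimura and Kohsaka [1]. It is lost at the critical value $\xi_n^{(i)}=1$. There, (1) contains Halpern's iteration [12] for an arbitrary nonexpansive operator, and the two conditions on $\gamma_n$ no longer suffice [19]. Wittmann [22] and Xu [23] added conditions on $|\gamma_{n+1}-\gamma_n|$, and recent work gives quantitative [9] and adaptive [13] versions. These arguments compare the images of two iterates, which demi-contractivity does not allow.

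In this paper, we replace the constant distance from the critical step by an arbitrary nonincreasing margin $\delta_n\ge0$, which may vanish identically. We find necessary and sufficient conditions on $\{\gamma_n\}$ for (1) to converge for all data satisfying (D). Two obstructions occur. The first is resonance with a plane rotation. The second is concentration of the anchor weights on sets of times $k_1<k_2<\cdots$ for which the capacity
$$\sum_r\Big(\frac1{k_r-k_{r-1}}+\sqrt{\delta_{k_r}}\Big)$$
stays bounded. The second obstruction occurs only in infinite dimension. For instance, suppose that the steps are critical and that the anchor is used only at the times $\lfloor j^\rho\rfloor$, with weight $1/(j+1)$, where $\rho>1$ is not an integer. Then (1) converges for all finite-dimensional data, but it converges for all data in $\ell^2$ if and only if $\rho<2$. Theorem 1.1 is contained in the case of a constant positive margin.

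Several tools come from earlier work. Shioji and Takahashi [17] used means in the analysis of Halpern's iteration. Monotonicity of inner products along orbits is an idea of nonlinear ergodic theory [2,4], and the spectral treatment of weighted means follows Blum and Eisenberg [3]. Our counterexample, like that of Genel and Lindenstrauss [11], prescribes a slowly drifting orbit and then extends the operator.

## 2. Preliminaries

Strong and weak convergence are denoted by $\to$ and $\rightharpoonup$, and $P_C$ is the metric projection onto $C$. Recall the following notions.

- $F$ is *$\kappa$-inverse strongly monotone*, $\kappa>0$, if $\langle Fx-Fy,x-y\rangle\ge\kappa\|Fx-Fy\|^2$ for all $x,y$. Equivalently, $I-2\kappa F$ is nonexpansive.
- $T$ is *$\lambda$-demi-contractive*, $0\le\lambda<1$, if $\|Tx-q\|^2\le\|x-q\|^2+\lambda\|x-Tx\|^2$ for all $x\in\mathcal H$ and $q\in\mathrm{Fix}(T)$. It is *quasi-nonexpansive* if $\lambda=0$.
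- $I-T$ is *demiclosed at $0$* if $z_n\rightharpoonup z$ and $z_n-Tz_n\to0$ imply $Tz=z$.

The fixed point set of a demi-contractive operator is closed and convex [8]. For a convex combination $z=\sum_rp_rz_r$ we have
$$\|z\|^2=\sum_rp_r\|z_r\|^2-\sum_rp_r\|z_r-z\|^2.\tag{2}$$
In particular, for $q\in\mathrm{Fix}(T_i)$,
$$\|T_i^nx-q\|^2\le\|x-q\|^2-(1-\alpha_n^{(i)})(\alpha_n^{(i)}-\lambda_i)\|x-T_ix\|^2.\tag{3}$$

**Lemma 2.1** (Herglotz, see [14]). *Let $\Gamma(s,t)$, $s,t=0,1,\dots$, be a real symmetric positive semidefinite kernel with $\Gamma(s+1,t+1)=\Gamma(s,t)$. There is a finite positive measure $\sigma$ on the unit circle such that $\sum c_sc_t\Gamma(s,t)=\int|\sum c_t\zeta^t|^2d\sigma(\zeta)$ for all finitely supported real sequences $\{c_t\}$.*

**Lemma 2.2** (Kirszbraun–Valentine [21]). *A nonexpansive map from a subset of $\mathcal H$ into $\mathcal H$ has a nonexpansive extension to $\mathcal H$.*

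From now on, $\{\gamma_n\}\subset[0,1)$, and $\{\delta_n\}\subset[0,1)$ is nonincreasing. For a finite set $B$ of indices, put $\gamma(B)=\sum_{k\in B}\gamma_k$ and $\delta(B)=\sum_{k\in B}\delta_k$.

**Definition 2.3.** A *window sequence* is a sequence of nonempty finite intervals of integers $J_j$ with $\min J_j\to\infty$ and $\sup_j\gamma(J_j)<\infty$. The *capacity* of $B=\{k_1<\dots<k_p\}$ is
$$\operatorname{cap}B=\sum_{r=2}^p\Big(\frac1{k_r-k_{r-1}}+\sqrt{\delta_{k_r}}\Big).$$

Passing to a subset does not increase the capacity. We shall use three conditions.

**(H1)** $\gamma_n\to0$ and $\sum\gamma_n=\infty$.

**(H2)** $\sum_{k\in J_j}\gamma_k\zeta^k\to0$ for every complex $\zeta\ne1$ with $|\zeta|=1$ and every window sequence with $\sup_j\delta(J_j)<\infty$.

**(H3)** $\gamma(B_j)\to0$ whenever $\{J_j\}$ is a window sequence, $B_j\subset J_j$ and $\sup_j\operatorname{cap}B_j<\infty$.

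**Lemma 2.4.** *Assume (H1). Let $\{a_n\}$ be bounded and nonnegative, with $a_{n+1}\le(1-\gamma_n)a_n+\gamma_nb_n$. If $\limsup_j\sum_{k\in J_j}\gamma_kb_k\le0$ for every window sequence, then $a_n\to0$.*

**Proof.** Fix $L>0$. For large $n$, let $l$ be the largest index with $\gamma([l,n])\ge L$. Then $l\to\infty$ as $n\to\infty$, and $\gamma([l,n])\le L+1$. Iteration gives
$$a_{n+1}\le e^{-L}a_l+\sum_{k=l}^n\pi_k\gamma_kb_k,\qquad\pi_k=\prod_{k<r\le n}(1-\gamma_r).$$
Since $0\le\pi_l\le\dots\le\pi_n=1$, the last sum is a convex combination of the sums $\sum_{k=r}^n\gamma_kb_k$, $l\le r\le n$. Thus $\limsup a_n\le e^{-L}\sup a_n$. Let $L\to\infty$. $\square$

## 3. The algorithm and its convergence analysis

We call the remaining parameters of (1) *admissible* if, for some $\theta>0$ and all $n,i$:

(i) $\omega_n^{(i)}\ge\theta$ and $\sum_i\omega_n^{(i)}=1$;

(ii) $\lambda_i+\theta\le\alpha_n^{(i)}\le1-\theta$;

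(iii) $\theta\le\xi_n^{(i)}\le1$ and $\min_i\xi_n^{(i)}\le1-\delta_n$.

Thus only one step in each iteration has to respect the margin. If $\delta_n\equiv0$, all steps may be critical.

**Theorem 3.1.** *Let $\{\gamma_n\}\subset[0,1)$, and let $\{\delta_n\}\subset[0,1)$ be nonincreasing.*

*(a) The sequence generated by (1) converges strongly to $P_{\mathcal F}\nu$ for all Hilbert spaces, all data satisfying (D) and all admissible parameters if and only if (H1), (H2) and (H3) hold.*

*(b) It converges to $P_{\mathcal F}\nu$ for all finite-dimensional Hilbert spaces, all data satisfying (D) and all admissible parameters if and only if (H1) and (H2) hold.*

**Proof.** Necessity follows from Theorem 3.2 below. For sufficiency, assume (H1) and (H2), together with either (H3) or $\dim\mathcal H<\infty$. After a translation, $P_{\mathcal F}\nu=0$, so that $\langle\nu,q\rangle\le0$ for $q\in\mathcal F$. The letter $K$ denotes constants independent of the iteration and of the window.

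*Step 1. Basic estimates.* Put
$$S_i=I-2\kappa_iF_i,\qquad v_n^{(i)}=T_i^nx_n,\qquad\ell_n=1-\min_i\xi_n^{(i)}\ge\delta_n.$$
Each $S_i$ is nonexpansive, $\mathrm{Fix}(S_i)=F_i^{-1}(0)$, and
$$y_n=\sum_i\omega_n^{(i)}\big[(1-\xi_n^{(i)})v_n^{(i)}+\xi_n^{(i)}S_iv_n^{(i)}\big].$$
By (3), $\|y_n-q\|\le\|x_n-q\|$ for $q\in\mathcal F$. Hence $\|x_n\|\le\max\{\|x_0\|,\|\nu\|\}$ and $\|x_{n+1}-y_n\|\le K\gamma_n$. For fixed $q\in\mathcal F$ it follows that
$$\|x_{n+1}-q\|^2\le\|x_n-q\|^2+K\gamma_n.\tag{4}$$
Being bounded, the sequence $\|x_n-q\|^2$ therefore has total variation at most $K(1+\gamma(J))$ on any interval $J$.

Define $e_n\ge0$ by $e_n^2=\|x_n\|^2-\|y_n\|^2+\gamma_n$. For every interval $J$,
$$\sum_{n\in J}e_n^2\le K(1+\gamma(J)),\qquad\big|\|x_{n+1}\|^2-\|x_n\|^2\big|\le Ke_n^2.\tag{5}$$
By (2) and (3),
$$e_n^2\ge\sum_i\omega_n^{(i)}\Big[\theta^2\|x_n-T_ix_n\|^2+(1-\xi_n^{(i)})\|v_n^{(i)}-y_n\|^2+\xi_n^{(i)}\|S_iv_n^{(i)}-y_n\|^2\Big].$$
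Since $\|v_n^{(i)}-x_n\|\le\|x_n-T_ix_n\|$, we obtain, for every $i$,
$$\|x_n-T_ix_n\|+\|x_{n+1}-S_ix_n\|+\sqrt{\ell_n}\,\|x_{n+1}-x_n\|\le Ke_n.\tag{6}$$

We also have $\|x_{n+1}\|^2\le(1-\gamma_n)\|x_n\|^2+2\gamma_n\langle\nu,x_{n+1}\rangle$. Suppose that $x_n\not\to0$. By Lemma 2.4 there is a window sequence with
$$\inf_j\sum_{k\in J_j}\gamma_k\langle\nu,x_{k+1}\rangle>0.\tag{7}$$
In particular, $\inf_j\gamma(J_j)>0$. Write $E_j[a_k]=\gamma(J_j)^{-1}\sum_{k\in J_j}\gamma_ka_k$. After passing to a diagonal subsequence,
$$E_j[x_{k+t}]\rightharpoonup w_t,\qquad E_j\langle x_{k+s},x_{k+t}\rangle\to\Gamma(s,t)\qquad(s,t\ge0).$$
The sequence $\{w_t\}$ is bounded. Since $\gamma_n\to0$, (5) shows that $E_j[e_{k+t}^2]\to0$, and hence $E_j[e_{k+t}]\to0$, for each $t$. We shall prove that $w_1\in\mathcal F$, which contradicts (7).

*Step 2. Properties of the points $w_t$.* Fix $i,t$ and $\varepsilon>0$, and let $q=P_{\mathrm{Fix}(T_i)}w_t$. Whenever $\|x_n-T_ix_n\|$ is small enough, we have $\langle x_n-q,w_t-q\rangle\le\varepsilon$. Otherwise, weak compactness and demiclosedness would give a point $z\in\mathrm{Fix}(T_i)$ with $\langle z-q,w_t-q\rangle\ge\varepsilon$, which is impossible. By (6), therefore,
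$$\langle x_n-q,w_t-q\rangle\le\varepsilon+K_\varepsilon e_n\quad\text{for all }n.$$
Averaging with $n=k+t$ gives $\|w_t-q\|^2\le\varepsilon$. Thus $w_t\in\bigcap_i\mathrm{Fix}(T_i)$.

Put $\Psi_t(x)=\|x\|^2-2\langle x,w_t\rangle$. These functions are convex and, uniformly in $t$, Lipschitz on bounded sets. For fixed $x$, (6) gives
$$\|S_ix-x_{k+t+1}\|^2\le\|x-x_{k+t}\|^2+K_xe_{k+t}.$$
Averaging and using (5), we get
$$\Psi_{t+1}(S_ix)\le\Psi_t(x)\qquad(x\in\mathcal H).\tag{8}$$
Now take $x=x_{k+s}$ in (8) and average again. By (5) and (6),
$$\langle w_s,w_t\rangle\le\langle w_{s+1},w_{t+1}\rangle.\tag{9}$$

Let $q\in\mathcal F$. The variation bound of Step 1, applied to $0$ and to $q$, shows that $\langle x_n,q\rangle$ has uniformly bounded variation on any window sequence. Hence $E_j|\langle x_{k+t+1}-x_{k+t},q\rangle|\to0$, so $\langle w_t,q\rangle$ does not depend on $t$.

Put $A_{s,N}=N^{-1}\sum_{t=s}^{s+N-1}w_t$. Let $w$ be the weak limit of a sequence of such means with $N\to\infty$ and $s$ arbitrary. Then $w\in\bigcap_i\mathrm{Fix}(T_i)$. Averaging (8) over $t$ gives $\|S_ix-w\|\le\|x-w\|$ for all $x$, and the choice $x=w$ shows that $w\in\mathcal F$. The difference of two such limits is orthogonal to $\mathcal F$, and so to both limits. Thus all these limits equal one point $\bar w\in\mathcal F$. With $d_t=w_t-\bar w$, we have
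$$\langle d_t,\bar w\rangle=0\qquad(t\ge0).\tag{10}$$

*Step 3. The means converge in norm:*
$$\lim_{N\to\infty}\sup_s\|A_{s,N}-\bar w\|=0.\tag{11}$$
In finite dimension this follows from Step 2. Otherwise we use (H3), which is needed only here.

Fix $t\ge0$, $h\ge1$ and $\eta>0$. Constants in this step may depend on these numbers. Let $r_n=\|x_{n+h}-x_n\|$. By (6),
$$r_{n+1}\le r_n+K(e_n+e_{n+h}).\tag{12}$$
Set $B_j=\{k\in J_j:r_{k+t+1}\le r_{k+t}-\eta\}$. Choose an integer $Q$ with $Q\eta\ge1+\sup_nr_n$, and split $B_j$ into $Q$ classes by taking every $Q$-th element. We claim that the capacities of the classes are bounded.

Let $k'<k$ be consecutive elements of one class, and put $\Sigma=\sum_{n=k'}^{k+t+h}e_n^2$. The interval $[k',k)$ contains $Q$ elements of $B_j$. Therefore
$$0\le r_{k+t}\le r_{k'+t}-Q\eta+K\sum_{n=k'+t}^{k+t-1}(e_n+e_{n+h})\le-1+K\sqrt{(k-k')\Sigma},$$
which gives $1/(k-k')\le K\Sigma$.

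We next show that $\sqrt{\delta_k}\le K\Sigma$. We may assume that $\sqrt{\delta_k}>1/(k-k')$, so that $L:=\lceil\delta_k^{-1/2}\rceil\le k-k'$. Choose $n\in(k-L,k]$ with $e_n$ minimal. Since $\ell_n\ge\delta_k\ge L^{-2}$, (6) gives
$$\|x_{n+1}-x_n\|\le KLe_n\le K\sum_{l=k-L+1}^ke_l.$$
Inequality (12) with $h=1$ carries this estimate forward to the $h$ increments between $x_{k+t}$ and $x_{k+t+h}$. Thus
$$\eta\le r_{k+t}\le K\sum_{l=k-L+1}^{k+t+h}e_l\le K\sqrt{L\Sigma},$$
and $\sqrt{\delta_k}\le2/L\le K\Sigma$.

When we sum over the consecutive pairs of a class, each $e_n^2$ occurs at most $t+h+2$ times. The claim now follows from (5), and (H3) gives $\gamma(B_j)\to0$. Together with (12), this yields $\limsup_jE_j|r_{k+t+1}-r_{k+t}|\le\eta$.

As $\eta$ is arbitrary, polarization and (5) show that $\Gamma(s+1,t+1)=\Gamma(s,t)$ for all $s,t$. Let $\sigma_0$ be the measure given by Lemma 2.1. By weak lower semicontinuity and convexity,
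$$\Big\|\sum c_tw_t\Big\|^2\le\lim_jE_j\Big\|\sum c_tx_{k+t}\Big\|^2=\int\Big|\sum c_t\zeta^t\Big|^2d\sigma_0$$
for all finitely supported real $\{c_t\}$. The polynomials $N^{-1}\sum_{t=s}^{s+N-1}\zeta^t$ converge in $L^2(\sigma_0)$ to the indicator of $\{1\}$, uniformly in $s$. Hence every sequence of means $A_{s,N}$ with $N\to\infty$ is Cauchy. This proves (11).

*Step 4. Use of (H2).* By (9) and (10), $\langle d_{s+r},d_{t+r}\rangle$ is nondecreasing in $r$. Its limit is a kernel to which Lemma 2.1 applies; call the resulting measure $\sigma$. For finitely supported $c_t\ge0$,
$$\Big\|\sum c_td_t\Big\|^2\le\lim_r\Big\|\sum c_td_{t+r}\Big\|^2=\int\Big|\sum c_t\zeta^t\Big|^2d\sigma.$$
Taking $c_0=\dots=c_{N-1}=1/N$ and using (11), we find that $\sigma(\{1\})=0$. Thus (H2) and dominated convergence give
$$\sum_{k\in[a_j,b_j)}\gamma_kd_{b_j-k}\to0\quad\text{whenever }[a_j,b_j)\subset J_j\text{ and }\sup_j\delta([a_j,b_j))<\infty.\tag{13}$$

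*Step 5. We have $d_1=0$.* The point $x_{n+1}$ is within $K(\gamma_n+\ell_n)$ of $\sum_i\omega_n^{(i)}S_iv_n^{(i)}$. Since $w_t\in\mathrm{Fix}(T_i)$, (3) gives $\Psi_t(v_n^{(i)})\le\Psi_t(x_n)$. By convexity and (8),
$$\Psi_{t+1}(x_{n+1})\le\Psi_t(x_n)+K(\gamma_n+\ell_n),\tag{14}$$
with $K$ independent of $t$. Put $\bar\Psi(x)=\|x\|^2-2\langle x,\bar w\rangle$.

Fix $\varepsilon\in(0,1)$. Below, $K$ does not depend on $\varepsilon$. Choose $N$ with $\sup_s\|A_{s,N}-\bar w\|\le\varepsilon$, and call $n$ *quiet* if $\|x_n-S_1x_n\|\le\varepsilon/N$. For quiet $n$, (8) gives $\Psi_{t+1}(x_n)\le\Psi_t(x_n)+K\varepsilon/N$. Iterating and averaging over $N$ consecutive indices, we get
$$\bar\Psi(x_n)\le\Psi_t(x_n)+K\varepsilon\qquad(n\text{ quiet},\ t\ge0).\tag{15}$$

Let $\ell_n'=0$ if $n$ is quiet and $\ell_n'=\ell_n$ otherwise. By (6), $\ell'_n\le K(N/\varepsilon)^2e_n^2$. So $\sum_{n\in J_j}(\gamma_n+\ell_n')$ is bounded in $j$. Going from left to right, cut $J_j$ into maximal intervals $[a,b)$ satisfying
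$$\sum_{a<n<b}(\gamma_n+\ell'_n)\le\varepsilon.$$
The number of pieces is bounded in $j$. For large $j$, each piece has $\gamma([a,b))\le2\varepsilon$.

In a given piece, let $a'$ be the last quiet index in $(a,b)$, or $a'=a$ if there is none. If $a\le k<a'$, let $n$ be the first quiet index after $k$. Then (14), (15) and (4) give
$$\Psi_1(x_{k+1})\ge\Psi_{n-k}(x_n)-K\varepsilon\ge\bar\Psi(x_b)-K\varepsilon.$$
If $a'\le k<b$, then (14) gives
$$\Psi_1(x_{k+1})\ge\Psi_{b-k}(x_b)-K\varepsilon=\bar\Psi(x_b)-2\langle x_b,d_{b-k}\rangle-K\varepsilon.$$
In both cases $\bar\Psi(x_{k+1})\le\bar\Psi(x_a)+K\varepsilon$ by (4). Since $\bar\Psi-\Psi_1=2\langle\cdot,d_1\rangle$, we obtain
$$2\sum_{k\in[a,b)}\gamma_k\langle x_{k+1},d_1\rangle\le2\varepsilon|\bar\Psi(x_a)-\bar\Psi(x_b)|+K\varepsilon\gamma([a,b))+K\Big\|\sum_{k\in[a',b)}\gamma_kd_{b-k}\Big\|.$$

Sum over the pieces. The first two terms contribute at most $K\varepsilon$, by the variation bound of Step 1. The contribution of the last term tends to zero by (13), because $\delta([a',b))\le2$ and the number of pieces is bounded. Hence $\langle w_1,d_1\rangle\le K\varepsilon$. By (10), the left side equals $\|d_1\|^2$. Thus $w_1=\bar w\in\mathcal F$, which contradicts (7). $\square$

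The next theorem proves necessity, with constant relaxation parameters and the largest common normalized step.

**Theorem 3.2.** *Fix $m$, the numbers $\kappa_i$, weights satisfying (i), and $\alpha\in(0,1)$. Take $\lambda_i=0$, $\alpha_n^{(i)}=\alpha$ and $\xi_n^{(i)}=1-\delta_n$.*

*(a) If (H1) or (H2) fails, there are data satisfying (D) in the plane, with $T_i=I$, for which $x_n\not\to P_{\mathcal F}\nu$.*

*(b) If (H1) holds and (H3) fails, there are data satisfying (D) in $\ell^2$, with all $T_i$ equal to one continuous quasi-nonexpansive operator, for which $x_n\not\to P_{\mathcal F}\nu$.*

**Proof.** (a) Suppose that convergence holds for all planar data with $T_i=I$. For $F_i=0$ we have $x_n-\nu=\prod_{k<n}(1-\gamma_k)(x_0-\nu)$, so $\sum\gamma_n=\infty$. Next, identify the plane with $\mathbb C$. For $|\zeta|=1$, $\zeta\ne1$, take $F_ix=(1-\bar\zeta)x/(2\kappa_i)$ and $\nu=1$. Then $\mathcal F=\{0\}$ and
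$$x_{n+1}=\gamma_n+(1-\gamma_n)\big(\delta_n+(1-\delta_n)\bar\zeta\big)x_n.\tag{16}$$
Since $x_n\to0$, we get $\gamma_n\to0$. Moreover,
$$\big|\gamma_n\zeta^n-(\zeta^nx_{n+1}-\zeta^{n-1}x_n)\big|\le(\gamma_n+2\delta_n)|x_n|.$$
Summation over $J_j$ gives (H2).

(b) We shall build approximate orbits $\{z_n\}$ of the iteration without anchor. At each time of a set of bounded capacity, the orbit emits a pulse in the direction of the anchor. The pulse drifts away and is absorbed, and the demi-contractive operator restores the initial state by small moves. Comparing $\{x_n\}$ with these orbits will rule out convergence.

*Step 1. The times.* Since (H3) fails, there are $\beta>0$ and finite sets $B$, arbitrarily far to the right, with $\gamma(B)\ge2\beta$ and with $\operatorname{cap}B$ and $\gamma([\min B,\max B])$ uniformly bounded. For $k\in B$ having neighbors $k^-<k<k^+$ in $B$, put
$$g_k=\Big\lfloor\tfrac14\min\{k-k^-,\ k^+-k,\ \delta_{k^-}^{-1/2}\}\Big\rfloor,\qquad I_k=[k-g_k,k+2g_k),$$
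where $0^{-1/2}=\infty$. The intervals $I_k\subset(k^-,k^+)$ are pairwise disjoint. We have $\sum_k1/(g_k+1)\le K$, and $\delta(I_k)\le1/g_k$ when $g_k\ge1$. In particular, at most $K(D+1)$ elements have $g_k\le D$.

Set $L_0=1$. Given $L_0,\dots,L_j$, put $D_j=10(L_0+\dots+L_j)$. Since $\gamma_n\to0$, we can choose $B$ so far to the right that the set $B_j$ of its nonextreme elements with $g_k>D_j$ satisfies $\gamma(B_j)\ge\beta$. Let $J_j=[\min B,\max B]$. For $j\geq1$, we also require $\min J_j>\max J_{j-1}+1$. Then choose an integer $L_{j+1}\ge\max\{L_j,14|J_j|^2\}$, and put $\varepsilon_j=(14/L_{j+1})^{1/2}$. We have
$$\sum_{k\in B_j}\Big(\frac1{g_k}+\delta(I_k)\Big)\le K,\qquad|J_j|\varepsilon_j\le1.\tag{17}$$

*Step 2. The pulses.* Define $\psi_0=0$ and
$$\psi_{t+1}=\psi_t+1/L_j\quad\text{if }10j\le\psi_t<10j+10.$$
This sequence passes through every nonnegative integer, its increments are nonincreasing, and $\psi_{D_j}=10j+10$. In $M=L^2(0,\infty)$, let $u_t$ be the indicator function of $[\psi_t,\psi_t+1]$. Then
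$$\|u_t\|=1,\qquad u_t\rightharpoonup0,\qquad\langle u_{s+1},u_{t+1}\rangle\ge\langle u_s,u_t\rangle\ge0.\tag{18}$$
Let $V_j(x)=x-10j-4$ on $[10j+4,10j+11]$, and $V_j=0$ elsewhere. Its norm does not depend on $j$. Put
$$\chi_j(t)=\min\{1,(10j+6-\psi_t)_+\},\qquad\eta_j(t)=\chi_j(t)-\chi_j(t+1),\qquad W_j(t)=V_j+\chi_j(t)u_t.$$
Thus $\eta_j(t)=1/L_j$ if $10j+5\le\psi_t<10j+6$, and $\eta_j(t)=0$ otherwise. We claim that, for all $s,t$,
$$\langle W_j(t+1),W_j(s+1)\rangle\ge\langle W_j(t),W_j(s)\rangle-8(\eta_j(t)+\eta_j(s)),\tag{19}$$
$$\langle u_{t+1},W_j(s+1)\rangle\ge\langle u_t,W_j(s)\rangle-\varepsilon_j^2/2,\tag{20}$$
$$\langle W_{j'}(t+1),W_j(s+1)\rangle\ge\langle W_{j'}(t),W_j(s)\rangle-\varepsilon_j^2/2\qquad(j'>j).\tag{21}$$

Write $\Delta_t=\langle u_{t+1}-u_t,V_j\rangle$. Since $V_j$ is nondecreasing up to $10j+11$, we have $\Delta_t\ge0$ if $\psi_t<10j+10$. Otherwise $\Delta_t\ge-7/L_{j+1}=-\varepsilon_j^2/2$, since $0\le V_j\le7$.

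In (19), the inner product of the two pulses decreases by at most $\eta_j(t)+\eta_j(s)$, by (18). The mixed term with index $t$ changes by
$$\chi_j(t+1)\Delta_t-\eta_j(t)\langle u_t,V_j\rangle\ge-7\eta_j(t),$$
and the same holds for $s$. This proves (19).

In (20), the change of the inner product is at least $\Delta_t-\eta_j(s)\langle u_t,u_s\rangle$. If the subtracted term vanishes, we are done. If it does not, it is at most $1/L_j$ and $10j+4<\psi_t<10j+7$, so that $\Delta_t=1/L_j$. This proves (20).

For (21), note that every $W_j(s)$ is supported in $[0,10j+11]$ and is orthogonal to $V_{j'}$. If $\psi_t<10j'+5$, then $\chi_{j'}(t)=\chi_{j'}(t+1)=1$ and (20) applies. Otherwise both inner products vanish.

*Step 3. The approximate orbits.* Let $\mathcal H_0=M\oplus\bigoplus_jN_j$, where $N_j$ has an orthonormal basis consisting of $h_j$, $h_j'$ and $f_n,f'_n$ for $n\in J_j\cup\{\max J_j+1\}$. For $n$ in this range we make the following definitions, in which $k$ runs over $B_j$.

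- If $k<n<k+g_k$, put $p_n=W_j(n-k-1)$ and $c_n=\eta_j(n-k-1)$. For all other $n$, put $p_n=V_j$ and $c_n=0$.
- If $k\le n<k+g_k$, put $b_n=1/g_k$. For all other $n$, put $b_n=0$.
- Put $a_{\min J_j}=10$ and $a_{n+1}=a_n-b_n+c_n$.
- Let $\varphi_n$ increase linearly from $0$ to $\pi/2$ on $[k-g_k,k]$, equal $\pi/2$ on $[k,k+g_k]$, decrease linearly to $0$ on $[k+g_k,k+2g_k]$, and vanish elsewhere.

Because $g_k>D_j$, both $b_n$ and $c_n$ have sum $1$ over $[k,k+g_k)$. Hence $9\le a_n-b_n\le a_n\le11$, and $a_n=10$ outside these intervals. Also, for each $n\in J_j$ there is a $t$ such that
$$p_n=W_j(t),\qquad p_{n+1}\ge W_j(t+1)\ge0\ \text{ pointwise},\qquad c_n=\eta_j(t).\tag{22}$$
Indeed, take $t=n-k-1$ if $k<n<k+g_k$, and $t=D_j$ otherwise.

Define $z_n$ and, for $n\in J_j$, $v_n$ by
$$\begin{aligned}z_n&=p_n+a_nh_j+10\cos\varphi_n\,h_j'+r_nf_n,\\ v_n&=p_n+(a_n-b_n)h_j+10\cos\varphi_{n+1}\,h'_j+r'_nf_n,\end{aligned}$$
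where $r_n,r_n'\ge0$ are chosen so that $\|z_n\|^2=\|v_n\|^2=\|V_j\|^2+200$.

This choice is possible. On $[k,k+g_k)$ both cosines vanish and $\|p_n\|^2\le\|V_j\|^2+15$, so that $r_n,r'_n\ge8$ and $|r_n-r'_n|\le2/g_k$. Elsewhere $r_n=10\sin\varphi_n$ and $r'_n=10\sin\varphi_{n+1}$. Consequently,
$$\|z_n-v_n\|\le K/g_k\quad(n\in I_k),\qquad z_n=v_n=z_{n+1}\quad\Big(n\in J_j\setminus\bigcup_{k\in B_j}I_k\Big).\tag{23}$$

*Step 4. A nonexpansive operator.* For $n\in J_j$, let $\hat v_n=v_n+\varepsilon_jf'_n$. Prescribe
$$S0=0,\qquad Su_t=u_{t+1},\qquad S\hat v_n=z_{n+1}.$$
With $D(x)=\|x\|^2-\|Sx\|^2$, nonexpansiveness on these points means that
$$D(x)+D(y)+2\big(\langle Sx,Sy\rangle-\langle x,y\rangle\big)\ge0.$$
We have $D(0)=D(u_t)=0$ and $D(\hat v_n)=\varepsilon_j^2$, so pairs containing $0$ satisfy this inequality. Pairs $u_s,u_t$ satisfy it by (18). In view of (22), pairs $u_t,\hat v_n$ satisfy it by (20), and pairs from different windows by (21). Finally, for distinct $n,l\in J_j$, (19) and (22) give
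$$\langle z_{n+1},z_{l+1}\rangle-\langle\hat v_n,\hat v_l\rangle\ge-8(c_n+c_l)+a_{n+1}a_{l+1}-(a_n-b_n)(a_l-b_l)\ge c_n+c_l\ge0.$$
By Lemma 2.2, $S$ extends to a nonexpansive operator on $\mathcal H_0$.

If $Sq=q$, then $\|q-u_{t+1}\|\le\|q-u_t\|$. Thus $\langle q,u_t\rangle$ is nondecreasing, and it tends to $0$ by (18). Hence
$$\langle u_0,q\rangle\le0\qquad(q\in\mathrm{Fix}(S)).\tag{24}$$

*Step 5. The quasi-nonexpansive operator.* For $n\in J_j$, put
$$z_n^\perp=z_n-p_n,\qquad o_n=z_n^\perp+\frac{v_n-z_n}{1-\alpha},\qquad Q_nx=P_Mx+\frac{\langle x,z_n^\perp\rangle}{\|z_n^\perp\|\,\|o_n\|}\,o_n.$$
Since $\|z_n-p_n\|=\|v_n-p_n\|\ge9$, we have
$$\|o_n\|^2=\|z_n^\perp\|^2+\frac{\alpha}{(1-\alpha)^2}\|z_n-v_n\|^2.$$
For all other $n$, put $Q_n=P_M$. Each $Q_n$ is linear, has norm one and is the identity on $M$. For $n\in J_j$, the operator $Q_n-P_M$ vanishes on $N_j^\perp$ and has range in $N_j$. Thus $Q_nx\to P_Mx$ and $Q_n^*x\to P_Mx$ for every $x$.

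Let
$$U_n=\alpha I+(1-\alpha)Q_n,\qquad G_n=\big(\delta_nI+(1-\delta_n)S\big)U_n.$$
The operators $G_n$ are nonexpansive and fix $0$. For $n\in J_j$,
$$\|U_nz_n-v_n\|=(1-\alpha)(\|o_n\|-\|z_n^\perp\|)\le K\|z_n-v_n\|^2,$$
and therefore
$$\|G_nz_n-z_{n+1}\|\le K\|z_n-v_n\|^2+2\varepsilon_j+\delta_n\|v_n-z_{n+1}\|.$$
By (17) and (23),
$$\sum_{n\in J_j}\|G_nz_n-z_{n+1}\|\le K.\tag{25}$$

To obtain a single operator from the $Q_n$, we add a coordinate that records the time. Let $\tau_0=1$ and $\tau_{n+1}=(1-\gamma_n)\alpha\tau_n$, so that $\tau_n$ decreases strictly to $0$. Put $Q(\tau_n)=Q_n$ and interpolate affinely between consecutive $\tau_n$. Put $Q(\tau)=Q_0$ for $\tau\ge1$ and $Q(\tau)=P_M$ for $\tau\le0$. On $\mathcal H=\mathcal H_0\oplus\mathbb R$, which is isometric to $\ell^2$, define
$$T(x,\tau)=(Q(\tau)x,0),\qquad F_i(x,\tau)=\frac1{2\kappa_i}(x-Sx,0).$$
Each $F_i$ is $\kappa_i$-inverse strongly monotone. The operator $T$ is continuous and quasi-nonexpansive, and $\mathrm{Fix}(T)=M\times\{0\}$.

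Suppose that $(x^r,\tau^r)\rightharpoonup(x,\tau)$ and $(I-T)(x^r,\tau^r)\to0$. Then $\tau^r\to0$, so $Q(\tau^r)x^r\rightharpoonup P_Mx$ by the convergence of the adjoints. Hence $x=P_Mx$ and $\tau=0$. Thus $I-T$ is demiclosed at $0$, and (D) holds with $T_i=T$ and $\mathcal F=(M\cap\mathrm{Fix}(S))\times\{0\}$.

*Step 6. Failure of convergence.* Start (1) at $(0,1)$, with anchor $\nu=(\Lambda u_0,0)$, where $\Lambda>0$. By (24), $P_{\mathcal F}\nu=0$. The iterates are $(X_n,\tau_n)$, where
$$X_{n+1}=\gamma_n\Lambda u_0+(1-\gamma_n)G_nX_n.$$
Suppose that $X_n\to0$. For $n\in J_j$, the inequality $\|x+y\|^2\le\|x\|^2+2\langle y,x+y\rangle$ with $x=G_nX_n-G_nz_n$ gives
$$\|X_{n+1}-z_{n+1}\|^2\le\|X_n-z_n\|^2+2\big\langle G_nz_n-z_{n+1}+\gamma_n(\Lambda u_0-G_nX_n),\,X_{n+1}-z_{n+1}\big\rangle.$$
Sum over $J_j$, and use (25) and the boundedness of $\|z_n\|$ and $\gamma(J_j)$. We obtain
$$2\Lambda\sum_{n\in J_j}\gamma_n\langle u_0,p_{n+1}\rangle\le K+o(1)\qquad(j\to\infty),$$
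where $K$ does not depend on $\Lambda$. All terms on the left are nonnegative, and $p_{k+1}=V_j+u_0$ for $k\in B_j$. So the left side is at least $2\Lambda\beta$. This is a contradiction when $\Lambda$ is large. $\square$

The following example shows that (H3) does not follow from (H1) and (H2).

**Corollary 3.3.** *Let $\rho>1$ be a noninteger. Put $\gamma_n=1/(j+1)$ if $n=\lfloor j^\rho\rfloor$ for some $j\ge1$, and $\gamma_n=0$ otherwise. Let $\delta_n=(n+2)^{-b}$ with $0<b\le\infty$, where $b=\infty$ means $\delta_n\equiv0$. Then (1) converges to $P_{\mathcal F}\nu$ for all finite-dimensional data satisfying (D) and all admissible parameters. The same holds in every Hilbert space, or equivalently in $\ell^2$, if and only if $\rho\min\{1,b\}<2$.*

**Proof.** Condition (H1) is clear. In a window sequence, the values of $j$ that occur in one window lie in a range $N\le j\le KN$, with $N\to\infty$.

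For every real $a\ne0$, the sequence $\{aj^\rho\}$ is uniformly distributed modulo one [15, Chapter 1, Section 3]. Hence $\lfloor j^\rho\rfloor$ is uniformly distributed modulo every positive integer. By Weyl's criterion, $(j^\rho,\vartheta j^\rho)$ is also uniformly distributed modulo one for irrational $\vartheta$. These two facts give $\sum_{j\le N}\zeta^{\lfloor j^\rho\rfloor}=o(N)$ for $\zeta=e^{2\pi i\vartheta}\ne1$, with $\vartheta$ rational and irrational respectively. Summation by parts yields (H2).

In (H3) it is enough to consider subsets $B$ of the support of $\{\gamma_n\}$. If such a set lies in a window as above and $\gamma(B)\ge\beta>0$, then $|B|\ge\beta N$ and $\max B\le(KN)^\rho$. By the Cauchy–Schwarz inequality, $\operatorname{cap}B$ is at least a positive multiple of
$$N^{2-\rho}+N^{1-b\rho/2}$$
for large $N$. The set $\{\lfloor j^\rho\rfloor:N\le j\le2N\}$ has capacity of this order, and its weight tends to $\log2$. Thus (H3) holds exactly when $\rho<2$ or $b\rho<2$. Apply Theorems 3.1 and 3.2. $\square$

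**Remark 3.4.** Assume (H1). The other two conditions are easy to check in the following cases.

(a) If $\gamma_n=o(\sqrt{\delta_n})$, then (H3) holds. If $\gamma_n=o(\delta_n)$, then (H2) holds as well. A constant positive margin therefore recovers Theorem 1.1, and also allows all steps but one to be critical.

(b) Suppose that $|\gamma_{n+1}-\gamma_n|\le o(\gamma_n)+s_n$, where $s_n\geq0$ and $\sum s_n<\infty$. This covers the conditions of [22,23]. The variation of $\{\gamma_n\}$ on $J_j$ then tends to zero, and summation by parts gives (H2) for every margin. For (H3), fix $N$ and delete from $B_j$ the at most $N\operatorname{cap}B_j$ elements lying within distance less than $N$ of their predecessor. The translates of the remaining set by $0,\dots,N-1$ are disjoint, and each has weight $\gamma(B_j)+o(1)$. Hence $\limsup_j\gamma(B_j)\le K/N$, and (H3) follows. So the classical control conditions remain sufficient for demi-contractive operators with critical steps.

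**Remark 3.5.** In [10], the lower bound in (ii) is printed as $\lambda_i<\alpha_n^{(i)}$, but a uniform gap is used to derive formula (14) of that paper. The printed bound alone is not enough. Take $\mathcal H=\mathbb R$, $T_i=-I$, $F_i=0$, $\nu=1$ and $\alpha_n^{(i)}=2^{-n-1}$. Then (1) becomes (16) with $\zeta=-1$ and $\delta_n=2^{-n-1}$. For $\gamma_n=(2+(-1)^n)/(n+4)$, the sums in (H2) over $[N,2N]$ tend to $\log2$, so $x_n\not\to0$.

## 4. Applications

In this section, $\{\delta_n\}$ is nonincreasing and (H1)–(H3) hold. Each $T_i$ is $\lambda_i$-demi-contractive, with $I-T_i$ demiclosed at $0$, and the parameters are admissible.

### 4.1. The multiple-set split feasibility problem

We consider the version of the problem of Censor et al. [5] treated in [10, Theorem 4.1]. The step $2/\|A_i\|^2$ is now allowed.

**Theorem 4.1.** *Let $A_i$ be nonzero bounded linear operators from $\mathcal H$ into a Hilbert space $\mathcal K$, and let $Q_i\subset\mathcal K$ be closed and convex. Suppose that $\mathcal F=\bigcap_i(\mathrm{Fix}(T_i)\cap A_i^{-1}(Q_i))$ is nonempty. Then, for all $x_0,\nu\in\mathcal H$, the sequence*
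$$x_{n+1}=\gamma_n\nu+(1-\gamma_n)\sum_i\omega_n^{(i)}\Big(I-\frac{2\xi_n^{(i)}}{\|A_i\|^2}A_i^*(I-P_{Q_i})A_i\Big)T_i^nx_n$$
*converges strongly to $P_{\mathcal F}\nu$.*

**Proof.** Since $I-P_{Q_i}$ is $1$-inverse strongly monotone, $F_i=A_i^*(I-P_{Q_i})A_i$ is $\|A_i\|^{-2}$-inverse strongly monotone. For $q\in\mathcal F$ we have $\langle F_ix,x-q\rangle\ge\|(I-P_{Q_i})A_ix\|^2$. Hence $F_i^{-1}(0)=A_i^{-1}(Q_i)$, and Theorem 3.1 applies. $\square$

### 4.2. Common solutions to a system of variational inequalities

In the next result, the operators defining the variational inequalities need not vanish at a solution.

**Theorem 4.2.** *Let $C_i\subset\mathcal H$ be closed and convex, let $\Phi_i:\mathcal H\to\mathcal H$ be $\mu_i$-inverse strongly monotone, and let $0<t_i\le2\mu_i$. Suppose that $\mathcal F=\bigcap_i(\mathrm{Fix}(T_i)\cap VI(\Phi_i,C_i))$ is nonempty. Then, for all $x_0,\nu\in\mathcal H$, the sequence*
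$$x_{n+1}=\gamma_n\nu+(1-\gamma_n)\sum_i\omega_n^{(i)}\Big((1-\xi_n^{(i)})I+\xi_n^{(i)}P_{C_i}(I-t_i\Phi_i)\Big)T_i^nx_n$$
*converges strongly to $P_{\mathcal F}\nu$.*

**Proof.** The operator $P_{C_i}(I-t_i\Phi_i)$ is nonexpansive, and its fixed point set is $VI(\Phi_i,C_i)$. Apply Theorem 3.1 with $F_i=I-P_{C_i}(I-t_i\Phi_i)$ and $\kappa_i=1/2$. $\square$
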